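\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nn}{\mathbf{N}}
\newcommand{\ppp}{\varphi}
\newcommand{\nx}{\mathrm{nx}}
\newcommand{\pv}{\mathrm{pv}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\up}{\mathrm{up}}

\begin{document}

\title{Non-Transitive Temporal Logic over Finitely Presented Groups: Admissibility with Coefficients Is Decidable Exactly in the Virtually Cyclic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Admissibility with Coefficients over Groups}
\institute{}
\maketitle

\begin{abstract}
We study rules with coefficients in non-transitive temporal logics whose time states form a finitely generated group $G$, with one Next operation for each generator. For $G=\Z$ this is Rybakov's logic $LTL_{Past,m}$ extended to the integers. The main result is that, for finitely presented $G$, admissibility of rules with coefficients is decidable if and only if $G$ is virtually cyclic. The same holds for unifiability with coefficients. Undecidability also holds for every finitely generated group with a free subgroup of rank two. As an application, over a finitely presented group one can decide whether a block map between full shifts has a block map right inverse if and only if the group is virtually cyclic.

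\keywords{non-transitive time, admissible rules, coefficients, unification, finitely presented groups, deciding algorithms}
\end{abstract}

\section{Introduction}

Temporal logics differ first of all in the shape they give to time. In a non-transitive logic, a statement made at one moment reaches only boundedly many steps from it, as a memory or a stored protocol does. Satisfiability is then often easy. Inference rules are harder, because their premises must hold at all moments at once.

The problem of recognizing admissible rules goes back to Friedman \cite{fr}. Rybakov solved it for intuitionistic logic and many transitive modal logics. He also treated rules with \emph{coefficients}, that is, letters which substitutions must leave fixed (cf.\ \cite{ry97}, and Je\v{r}\'abek \cite{je}). Ghilardi \cite{gh} connected the problem with unification, and the linear temporal logic LTL was treated in \cite{ry08}. On the negative side, Wolter and Zakharyaschev \cite{wz} proved undecidability for $\mathbf K$ with the universal modality, and Pawlowski \cite{pa} recently did so for $\mathbf K$ itself.

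In \cite{ry14} (cf.\ also \cite{ry16}) Rybakov introduced the non-transitive linear logic $LTL_{Past,m}$ and stated that its admissible rules are decidable. He asked for an extension to the time $\Z$ and for a treatment of rules with coefficients. Behind these questions stands a more basic one: how much do such algorithms owe to the linearity of time?

We answer this for time that is discrete, reversible and homogeneous, and whose shape is given by finitely many local laws. Such a time is a finitely presented group $G$, and it has a natural logic $L(G)$. The group is \emph{virtually cyclic} if it has a cyclic subgroup of finite index. This means that it is finite, or is a line of bounded thickness.

\medskip\noindent\textbf{Main Theorem.} \emph{For a finitely presented group $G$ the following are equivalent.
\begin{enumerate}
\item[(i)] Admissibility of rules with coefficients in $L(G)$ is decidable.
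\item[(ii)] Unifiability of formulas with coefficients in $L(G)$ is decidable.
\item[(iii)] $G$ is virtually cyclic.
\end{enumerate}}

The boundary is not the familiar one. The monadic second-order theory of a Cayley graph is decidable for all virtually free groups (Muller and Schupp \cite{ms}), and Ballier and Stein \cite{bs} conjectured that the same class is the boundary for the domino problem. In our theorem the free group of rank two is already on the undecidable side, although its logic is only coNP-complete.

The closest earlier results belong to symbolic dynamics. Salo and T\"orm\"a \cite{st} showed that existence of a right inverse for a block map is decidable over $\Z$. This gives (ii) for $G=\Z$. Our algorithm develops their method of markers, idempotents and periodic points, so as to handle torsion, reflections and admissibility. Salo \cite{sa} deduced undecidability of the same problem over $\Z^2$ from a theorem of Kari. Barbieri and Bitar \cite{bb} prove undecidability results for cellular automata on groups that have an undecidable domino problem and satisfy a space-filling hypothesis. We need neither assumption.

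Our lower bound lets the coefficients describe a computation, and lets the unifier expose defects of the description. Using locality to detect halting goes back to Naor and Stockmeyer \cite{ns}. A unifier that exposes the failure of a frame law, with a colouring to keep different witnesses apart, also appears in \cite{pa}. The difficulty here is that an arbitrary group offers no grid, and that a unifier cannot distinguish points at which the coefficients look alike. We replace the grid by a sequence of rows cut from spheres. We then show that rows which the unifier cannot distinguish may be identified without changing the computation.

Section 2 fixes notation. Sections 3 and 4 prove undecidability, and Section 5 gives the algorithms and completes the Main Theorem. Section 6 contains applications.

\section{Necessary preliminary information}

Let $G$ be a group with a finite symmetric generating set $S$. Its Cayley graph joins $g$ to $gs$ for $s\in S$, and $B_r$ is the ball of radius $r$ about $1$. Formulas are built from letters by Boolean operations and unary operations $\nn_s$, $s\in S$. Under a valuation on $G$,
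\[ g\Vdash \nn_s\ppp \iff gs\Vdash\ppp . \]
The logic $L(G)$ is the set of formulas true at all points under all valuations. Operations of bounded reach are definable in it. Examples are bounded Since and Until along a generator, and the knowledge operation ``$\ppp$ holds at all states at most $m$ steps away''.

\begin{definition}
Letters are divided into variables and coefficients, and substitutions fix the coefficients. A substitution $\sigma$ is a \emph{unifier} of $\ppp$ if $\sigma\ppp\in L(G)$. A rule $\ppp/\psi$ is \emph{admissible} if every unifier of $\ppp$ is a unifier of $\psi$.
\end{definition}

Several premises are replaced by their conjunction. Note that $\ppp$ is unifiable if and only if $\ppp/\bot$ is not admissible.

A valuation of finitely many coefficients and variables is a pair of \emph{configurations} $p\in P^G$, $x\in A^G$, where $P$ and $A$ are the finite sets of truth assignments. Any finite alphabets can be coded in this way, by reading unused codes as a default symbol. We write $0$ for the configuration in which all letters are false. The group acts on configurations by $(\gamma p)(g)=p(\gamma^{-1}g)$.

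A \emph{block map of radius $r$} is a map $f:P^G\to A^G$ such that $f(p)(g)$ is a fixed function of $(p(gh))_{h\in B_r}$. It commutes with the action of $G$, so $f(0)$ is constant. Tuples of formulas define block maps, and disjunctive normal forms show that every block map arises so.

We call $f$ a \emph{solution} of $\ppp$ if $\ppp$ is true everywhere under $(p,f(p))$, for every $p$. Letters not occurring in $\ppp$ can be replaced by $\bot$ in a unifier. Hence $\ppp$ is unifiable if and only if it has a solution.

Formulas and block maps can equally be evaluated on any set $Y$ with a right action of $G$. A solution remains a solution on $Y$: to check this at $v\in Y$, pull the configuration back along $g\mapsto vg$.

\begin{lemma}\label{witness}
A rule $\ppp/\psi$ is not admissible if and only if there are a solution $f$ of $\ppp$ and a valuation $(p,x)$, equal to $(0,f(0))$ outside a finite set, under which $\ppp$ is true everywhere and $\psi$ is false somewhere.
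\end{lemma}

\begin{proof}
Let $\sigma$ unify $\ppp$ but not $\psi$. View it as a block map $\sigma(p,b)$, where $b$ values the letters of $\sigma$ other than the coefficients of the rule. Truth at a point depends on a finite set, so $\sigma\psi$ is refuted by some $(p,b)$ that vanishes outside a finite set. Take $f=\sigma(\cdot,0)$ and $x=\sigma(p,b)$.

Conversely, suppose $\psi$ is false at $1$. Let $f$ have radius $r$, and let the values of $\ppp,\psi$ at $g$ depend only on $gB_d$. Choose $R$ so that $x=f(p)$ outside $B_R$, and put $R'=2R+2d+r$.

Let $p'$ be any valuation of the coefficients, and $b$ any valuation of one new variable. Call $g$ a \emph{trigger} if $g$ is the only point of $gB_{R'}$ where $b$ is true, and $p'=gp$ on $gB_{R'}$. Distinct triggers are more than $R'$ apart. Let $\sigma(p',b)$ equal $gx$ on $gB_R$ for each trigger $g$, and equal $f(p')$ elsewhere. This is a block map, and it equals $gx$ on the whole of $gB_{R+2d}$.

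Each ball of radius $d$ either lies in one of these larger balls or misses all the balls $gB_R$. In both cases $\ppp$ is true at its centre. So $\sigma$ unifies $\ppp$. If $p'=p$ and $b$ is true only at $1$, then $\sigma\psi$ is false at $1$. \qed
\end{proof}

We use the following standard facts (cf.\ \cite{sw}).
\begin{itemize}
\item A finitely generated group that is not virtually cyclic has one end or infinitely many. \emph{One end} means that deleting a finite set from the Cayley graph leaves exactly one infinite component.
\item A group with infinitely many ends has a free subgroup of rank two, by Stallings' theorem.
\item An infinite virtually cyclic group has a finite normal subgroup whose quotient is $\Z$ or the infinite dihedral group.
\item A finitely presented group has a finite generating set for which every closed walk in the Cayley graph is a sum of triangles modulo $2$.
\end{itemize}
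We also use the theorem of Sekanina and Karaganis \cite{ka}. The vertices of a finite connected graph can be listed without repetition, with any two prescribed distinct vertices first and last, so that consecutive vertices are at distance at most $3$.

\section{Possible worlds models with non-linear time}

The following structure will take the place of a grid.

\begin{definition}
Let $G$ act on $Y$ from the right. A \emph{fan} in $Y$ is an infinite sequence of distinct points, cut into consecutive nonempty finite rows $\Sigma_0,\Sigma_1,\dots$ with $|\Sigma_0|=1$, in which each point of $\Sigma_{n+1}$ is assigned a \emph{parent} in $\Sigma_n$. We require:
\begin{enumerate}
\item[(a)] for some finite symmetric $T\subseteq G$, the next point after $v$ and the parent of $v$ always lie in $vT$;
\item[(b)] the parent of the first point of $\Sigma_{n+1}$ is the last point of $\Sigma_n$;
\item[(c)] if $\ell\ge1$ and $n>2\ell^2$, the points of $\Sigma_n$ have more than $\ell$ distinct ancestors in $\Sigma_{n-\ell}$.
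\end{enumerate}
We say that $G$ \emph{has a fan} if some such $Y$ contains one.
\end{definition}

\begin{lemma}\label{spheres}
A one-ended finitely presented group, acting on itself, contains a fan.
\end{lemma}

\begin{proof}
Choose generators for which closed walks are sums of triangles modulo $2$. Put $\Sigma_0=\{1\}$. For $n\ge1$, let $U_n$ be the infinite component of the complement of $B_{n-1}$, and put $\Sigma_n=U_n\cap B_n$.

We first show that $\Sigma_n$ is connected, by the usual argument for boundaries (cf.\ \cite{bab}). The complement $C$ of $U_n$ is connected. Every edge from $U_n$ to $C$ starts in $\Sigma_n$, and every point of $\Sigma_n$ has such an edge.

Suppose $\Sigma_n$ splits into nonempty parts $X,X'$ with no edge between them. Let $E$ be the set of edges from $X$ to $C$. A triangle has zero or two edges between $U_n$ and $C$. If it has two, their ends in $\Sigma_n$ are equal or adjacent, so both edges or neither belong to $E$. Hence every closed walk uses $E$ an even number of times. But we can step from $C$ to $X$, walk in $U_n$ to $X'$, step to $C$, and return inside $C$. This walk uses $E$ once, a contradiction.

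Each point of $\Sigma_{n+1}$ has a neighbour at distance $n$ from $1$. Any such neighbour lies in $\Sigma_n$, and we choose one as the parent. An infinite Cayley graph has a two-way infinite geodesic $(g_i)_{i\in\Z}$ with $g_0=1$. Both $g_n$ and $g_{-n}$ lie in $\Sigma_n$, and we take $g_{\pm n}$ as the parent of $g_{\pm(n+1)}$. List $\Sigma_n$ with steps of length at most $3$, from $g_n$ to $g_{-n}$ for odd $n$ and from $g_{-n}$ to $g_n$ for even $n$. This gives (a), with $T=B_3$, and (b).

On the connected set $\Sigma_n$, the distance to $g_n$ takes all values $0,\dots,2n$. Points with a common ancestor in $\Sigma_{n-\ell}$ are at most $2\ell$ apart, so they account for at most $2\ell+1$ of these values. There are therefore at least $(2n+1)/(2\ell+1)$ ancestors, and (c) follows. \qed
\end{proof}

\begin{lemma}\label{fans}
A finitely generated group $G$ has a fan in each of these cases:
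\begin{enumerate}
\item[(1)] a subgroup of $G$ maps onto a one-ended finitely presented group;
\item[(2)] $G$ has a free subgroup of rank two;
\item[(3)] $G$ contains a direct product of two infinite finitely generated groups;
\item[(4)] $G$ is finitely presented and not virtually cyclic.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $K$ be the kernel, and let $Y$ be the set of right cosets $Kg$, $g\in G$. The cosets inside the subgroup form a copy of the quotient. Apply Lemma~\ref{spheres} there and lift $T$ to $G$.

(2) The free group of rank two maps onto $\Z^2$, so (1) applies.

(3) Take infinite paths $(a_i)$ and $(b_j)$ without repetitions in the Cayley graphs of the two factors. List the rows $\Sigma_n=\{a_ib_j:i+j=n\}$ in alternating directions. The parent of $a_ib_j$ is $a_{i-1}b_j$ if $i>0$, and $a_0b_{j-1}$ otherwise. All $n-\ell+1$ points of $\Sigma_{n-\ell}$ are ancestors of points of $\Sigma_n$, which gives (c).

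(4) Use (1) if $G$ has one end, and (2) otherwise. \qed
\end{proof}

\section{Why non-linear time gives undecidability}

Throughout this section $G$ is finitely generated and has a fan, with the set $T$ as in (a).

\subsection{Counter machines}

In a counter machine, each non-halting state has either one transition $\mathrm{inc}\,c$, or two transitions $\mathrm{zero}\,c$ and $\mathrm{dec}\,c$. The latter two are enabled when $c=0$ and $c>0$ respectively. The halting state has no transitions. Machines start with empty counters. Halting is $\Sigma^0_1$-complete already for two counters \cite{mi}.

We will store each unit of a counter on a chain of parents. Such chains are only guaranteed to stay apart for a short time, so the units must be renewed often.

\begin{lemma}\label{slow}
From a two-counter machine $M$ one can compute a counter machine $M^*$ that halts if and only if $M$ does, and has the following property. If its run is infinite, with transitions numbered $0,1,2,\dots$, then the increments can be matched bijectively with later decrements of the same counter, so that $b>2(b-a)^2$ for each matched pair $a<b$.
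\end{lemma}

\begin{proof}
Let $c_1,c_2$ be the counters of $M$, and add $c_0,c_0',c_1',c_2'$. A \emph{refresh} moves $c_i$ to $c_i'$ and back, one unit at a time, for $i=0,1,2$. A \emph{stage} of $M^*$ consists of $1500$ refreshes, one step of $M$, and an increment of $c_0$.

At the start of stage $j\ge0$ we have $c_0=j$ and $c_1,c_2\le j$. A refresh in this stage takes $4(c_0+c_1+c_2)+6$ transitions, so between $4j+6$ and $12j+6$.

Match each decrement with the latest unmatched increment of its counter. Every counter is empty at some moment of every refresh. So all increments get matched, and no whole refresh lies between matched transitions $a<b$. If $b$ belongs to stage $j$, then $j\ge1$ and
\[ b-a\le 2(12j+6)+2\le38j,\qquad b\ge1500\sum_{i<j}(4i+6)\ge3000j^2>2(38j)^2 . \]
\qed
\end{proof}

\subsection{The formula $\ppp_M$}

The coefficients declare each point to be blank or a \emph{site}. A site $v$ carries:
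\begin{itemize}
\item a pointer $\nx(v)\in T$;
\item either the mark \emph{root}, or two pointers $\pv(v),\pa(v)\in T$, in which case $v\,\pa(v)$ is called its parent;
\item possibly the mark \emph{first}, which every root has;
\item a transition of $M^*$;
\item possibly a \emph{token}, which belongs to a counter and is \emph{born}, \emph{passing} or \emph{dying}; a born or passing token has a pointer $\up(v)\in T$, and $v\,\up(v)$ is its \emph{target};
\item a state of the automaton described below;
\item a bit $q(v)$.
\end{itemize}

For sites $v,w$, write $v\to w$ if $w=v\,\nx(v)$, $w$ is not a root, and $\pv(w)=\nx(v)^{-1}$. This is an injective partial function, and roots have no predecessors. A step $v\to w$ is a \emph{link} if $w$ is not marked first. The \emph{rows} are the connected components of the sites under links. They may be infinite or cyclic.

A deterministic finite automaton reads the marks, transitions and tokens along the $\to$-path from a root. It checks the following conditions.
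\begin{itemize}
\item The row of the root has one site, with no passing or dying token.
\item All sites of a row carry the same transition, and the transitions of successive rows form a path from the initial state of $M^*$.
\item A row with $\mathrm{inc}\,c$ has no dying token and exactly one born token, which belongs to $c$.
\item A row with $\mathrm{dec}\,c$ has no born token and exactly one dying token, which belongs to $c$.
\item A row with $\mathrm{zero}\,c$ has no born or dying token, and no token of $c$.
\end{itemize}
After a violation it enters an absorbing rejecting state, at the latest on reading the first site of the next row.

A site $v$ is \emph{correct} if the following hold.
\begin{enumerate}
\item[(C1)] There is $w$ with $v\to w$. The automaton state at $w$ results from that at $v$ by reading $w$, and is not rejecting. If $v$ is a root, its state results from the initial state by reading $v$.
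\item[(C2)] If $v$ is not a root, its parent is a site. If moreover $v$ is marked first, then $\pa(v)=\pv(v)$.
\item[(C3)] If $v$ has a born or passing token, its target $w$ has a passing or dying token of the same counter, and $\pa(w)=\up(v)^{-1}$. If $v$ has a passing or dying token, its parent $u$ has a born or passing token of the same counter, and $\up(u)=\pa(v)^{-1}$.
\end{enumerate}

These conditions do not guarantee that the parents of a row lie in the preceding row, or that its targets lie in the following one. The variables are there to expose such defects.

Let $Z=\{0\}\cup\{1,\dots,6\}^2$. The variables assign to each point a bit $x$, a colour $z\in Z$, and a value $y\in Z\cup\{*\}$. Thirteen Boolean variables suffice. A site $v$ is \emph{excused} if it is not correct, or if one of the following holds.
\begin{enumerate}
\item[(E1)] $v$ is not a root, there is a link $v\to w$, and the parents of $v$ and $w$ have different colours.
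\item[(E2)] $v$ has a target $w$, and $y(v)\notin\{*,z(w)\}$.
\end{enumerate}
The formula $\ppp_M$ states the following at each site $v$.
\begin{enumerate}
\item[(F1)] If $v\to w$ is a link, then $z(v)=z(w)$ and $y(v)=y(w)$.
\item[(F2)] If $v\to w$ is not a link, then $y(v)\in\{*,z(w)\}$.
\item[(F3)] If $v$ is a root, then $x(v)=q(v)$.
\item[(F4)] If $v\to w$ and $v$ is not excused, then $x(w)=x(v)$.
\end{enumerate}
All these conditions refer to boundedly many points, reached by products of elements of $T$. So $\ppp_M$ is a formula computable from $M$.

\begin{lemma}\label{no}
If $M$ does not halt, then $\ppp_M$ is not unifiable.
\end{lemma}

\begin{proof}
We write the infinite run of $M^*$ on a fan in $Y$. The points of the fan become sites and all other points are blank. Pointers and marks follow the fan, the point of $\Sigma_0$ is the root, and $\Sigma_n$ carries transition number $n$.

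For each matched pair $a<b$ of Lemma~\ref{slow}, we choose a point of $\Sigma_b$ and put tokens of the relevant counter on it and on its ancestors down to $\Sigma_a$. The token in $\Sigma_a$ is born, the one in $\Sigma_b$ is dying, and the others are passing.

These chains can be made disjoint. Choose them in increasing order of $b$, and put $\ell=b-a$. At most $\ell$ earlier chains have their top in one of the rows $\Sigma_a,\dots,\Sigma_{b-1}$, and each such top determines one ancestor in $\Sigma_a$. Since $b>2\ell^2$, condition (c) gives a point of $\Sigma_b$ whose ancestor in $\Sigma_a$ is none of these. Its chain meets no earlier chain.

Direct the pointers $\up$ along the chains, and write in the states of the automaton. Now every site is correct.

Suppose $f$ is a solution, of radius $r$, and apply it on $Y$. By (F1), $z$ and $y$ are constant on each $\Sigma_n$. By (F2), the value of $y$ on $\Sigma_n$ is $*$ or the colour of $\Sigma_{n+1}$. Hence no site is excused. By (F3) and (F4), $x$ equals the bit $q$ of the root along the whole fan.

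Choose a point $v$ of the fan such that the root is outside $vB_r$. Changing only the bit of the root must change $x(v)$, which is impossible for a map of radius $r$. \qed
\end{proof}

For the converse we need the colour reduction of Cole and Vishkin \cite{cv}.

\begin{lemma}\label{colours}
Let $\pi$ be a partial function on a set, and let $c$ be a colouring with $k$ colours such that $c(R)\ne c(\pi R)$ whenever $\pi R$ is defined. Then there is such a colouring with $6$ colours, whose value at $R$ is a fixed function of the sequence of the defined terms among $c(R),c(\pi R),\dots,c(\pi^kR)$.
\end{lemma}

\begin{proof}
Write the colours in binary. Recolour $R$ by the first place where $c(R)$ and $c(\pi R)$ differ, together with the bit of $c(R)$ at that place. If $\pi R$ is undefined, use the first place. The new colours of $R$ and $\pi R$ differ. There are at most $2\lceil\log_2k\rceil$ new colours, which is less than $k$ when $k>6$. Repeat. \qed
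\end{proof}

\begin{lemma}\label{yes}
If $M$ halts, then $\ppp_M$ is unifiable.
\end{lemma}

\begin{proof}
Let $M^*$ halt after $N$ transitions. Put $\kappa=|T|$ and $L=\kappa^N+1$. Let $p$ be an arbitrary valuation of the coefficients on $G$. Each construction below is invariant under $G$ and inspects a neighbourhood of bounded size, so together they define a block map.

\smallskip\noindent\emph{Types.}
Call a row \emph{short} if it has at most $L$ sites and begins with a site marked first. Call all other rows \emph{long}. Positions in a short row are numbered from $0$. The \emph{type} of a short row beginning at $g$ is the function $h\mapsto p(gh)$, on the products $h$ of at most $2L$ elements of $T$. All long rows have one further type.

If the last site of a short row $R$ has a successor, let $R^+$ be the row of that successor.

\smallskip\noindent\emph{The values $z$ and $y$.}
We define two partial functions on short rows. Suppose $R$ is short and $R^+$ exists.
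\begin{itemize}
\item Go through the parents of the first $L$ sites of $R^+$, or of all its sites if it has fewer. Let $\pi_1(R)$ be the first row so encountered whose type differs from that of $R$, if there is one.
\item If $R^+$ is short, go through the targets of the sites of $R$. Let $\pi_2(R^+)$ be the first row so encountered whose type differs from that of $R^+$, if there is one.
\end{itemize}
Apply Lemma~\ref{colours} to the colouring of short rows by types, once for $\pi_1$ and once for $\pi_2$, ignoring values that are long rows. Let $z$ on a short row be the pair of resulting colours. Put $z=0$ at all other points. Then
\begin{equation}\label{sep}
z(R)\ne z(\pi_iR)\quad\text{whenever $\pi_iR$ is defined.}
\end{equation}
Put $y=z(R^+)$ on each short row $R$ for which $R^+$ exists, and $y=*$ elsewhere. Conditions (F1) and (F2) hold, and it is now determined which sites are excused.

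\smallskip\noindent\emph{Claim. The $\to$-path from any root has an excused site among its first $(N+1)L$ sites.}

\smallskip
Suppose not. By (C1) the path continues through that many sites, and they are distinct because $\to$ is injective. Let $R_0,R_1,\dots$ be its rows. We show by induction on $n\le N$ that $|R_n|\le\kappa^n$, and that for $n\ge1$ all parents of sites of $R_n$ lie in rows of the same type as $R_{n-1}$. The automaton ensures $|R_0|=1$.

Let $n\ge1$ and $R=R_{n-1}$. Inspect the first $\min(|R_n|,L)$ sites of $R_n$. By (C2) their parents are sites, and the parent of the first one lies in $R$. If some parent lay in a row of another type, then $\pi_1(R)$ would be defined. By (\ref{sep}) the colours of the parents would not all agree, so an inspected site would be excused by (E1). Thus all these parents lie in rows of the type of $R$. Such rows have $|R|$ sites.

Assign to each inspected site $v$ the pair consisting of $\pa(v)$ and the position of its parent. Suppose sites $v,v'$ at positions $i<i'$ receive the same pair. The rows of their parents have equal types, so $p(vh)=p(v'h)$ for all products $h$ of at most $L$ elements of $T$. Following the pointers $\pv$ for $i$ steps from $v$ leads to a site marked first. The same must then happen from $v'$. This puts a site marked first at position $i'-i>0$ of $R_n$, which is impossible.

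So at most $\kappa|R|\le\kappa^n<L$ sites were inspected, and they form the whole of $R_n$. This completes the induction. In particular, no site of $R_0,\dots,R_N$ is excused.

For $n<N$, all targets of sites of $R_n$ lie in rows of the same type as $R_{n+1}$. Indeed, otherwise $\pi_2(R_{n+1})$ is defined. Since $y=z(R_{n+1})$ on $R_n$, (\ref{sep}) then gives a site of $R_n$ excused by (E2).

Fix a counter $c$. Let $O_n$ be the set of positions in $R_n$ with a born or passing token of $c$. Let $I_n$ be the set of positions with a passing or dying token of $c$. For $n<N$ we show that $|O_n|=|I_{n+1}|$.

Send $i\in O_n$ to the position $j$ of the target of the $i$-th site of $R_n$, taken in that target's own row. That row has the type of $R_{n+1}$. By (C3), its $j$-th site has a passing or dying token of $c$, and a parent at position $i$. Both facts can be read from the type, so they also hold for the $j$-th site of $R_{n+1}$. Thus $j\in I_{n+1}$, and the map ``position of the parent'' sends $j$ back to $i$. The same argument, with parents and targets exchanged, shows that this second map sends $I_{n+1}$ into $O_n$ and is undone by the first. So the two maps are inverse bijections.

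The automaton ensures $I_0=\emptyset$. It also ensures that $|O_n|-|I_n|$ is $1$ if $R_n$ carries $\mathrm{inc}\,c$, is $-1$ if it carries $\mathrm{dec}\,c$, and is $0$ otherwise. Finally, $I_n$ is empty at $\mathrm{zero}\,c$ and nonempty at $\mathrm{dec}\,c$. Therefore the numbers $|I_n|$ are the true values of $c$, and $R_0,\dots,R_N$ spell a run of $M^*$ with $N+1$ transitions. This contradiction proves the claim.

\smallskip\noindent\emph{The bit $x$.}
Put $x(v)=1$ if and only if $v$ is reached from a root with $q=1$ by a $\to$-path on which no site before $v$ is excused. By the claim these paths have bounded length, so the definition is local. Conditions (F3) and (F4) hold because $\to$ is injective and roots have no predecessors. \qed
\end{proof}

From Lemmas \ref{no} and \ref{yes} we obtain the following.

\begin{theorem}\label{lower}
Let $G$ be a finitely generated group that has a fan, for instance any group in Lemma~\ref{fans}. In $L(G)$, unifiability with coefficients is $\Sigma^0_1$-hard and admissibility with coefficients is $\Pi^0_1$-hard, already with thirteen variables.
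\end{theorem}

\section{Linear time, admissible rules, computation algorithms}

Let $G$ be infinite and virtually cyclic, with a finite normal subgroup $F$ such that $G/F$ is $\Z$ or infinite dihedral. Then $G$ acts transitively on $\Z$ by isometries, and every stabilizer equals $F$. In the dihedral case we use the reflections $i\mapsto c-i$ with $c$ odd.

Choose $t\in G$ generating an infinite normal subgroup, of index $\mu$, and acting as $i\mapsto i+\tau$ with $\tau>0$. It commutes with $F$, since the two normal subgroups meet trivially.

The \emph{column} at $i\in\Z$ is the finite set $\{g:g\cdot0=i\}$. Left multiplication by $\gamma$ takes it to the column at $\gamma i$. Given $\ppp/\psi$, we can compute $d$ so that the values of $\ppp$ and $\psi$ on the column at $i$ depend only on the \emph{window} $W_i$, the union of the columns within distance $d$ of $i$.

A \emph{state at $i$} is a map $W_i\to P\times A$ that makes $\ppp$ true on the column at $i$. A \emph{run over $p$} on an interval of $\Z$ is a sequence of states, one at each position, which agree on overlaps and whose $P$-components agree with $p$. Runs over $p$ on $\Z$ are exactly the valuations $(p,x)$ that make $\ppp$ true everywhere. The group acts on states and runs. Let $Q$ be the finite set of $\langle t\rangle$-orbits of states. A state is determined by its orbit and its position.

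For $H\le F$ and $i<j$, let $E_H(p;i,j)\subseteq Q\times Q$ consist of the pairs of orbits of the end states of $H$-invariant runs over $p$ on $[i,j]$. The \emph{profile} $E(p;i,j)$ is the tuple of these relations for all $H\le F$. Profiles lie in a finite monoid, under composition of relations, and
\[ E(p;i,j)\,E(p;j,k)=E(p;i,k). \]
Translation by $t$ preserves profiles. Any element of $G$ transforms them by an automorphism of the monoid, or by an anti-automorphism if it is a reflection.

\begin{definition}
An \emph{anchor of reach $D$} for $p$ is a pair $(i,u)$, where $u\in P^G$ agrees with $p$ on $W_i$ and is invariant under some $t^k$, $k\ge1$. We require positions $i^-<i<i^+$ within distance $D$ of $i$ such that
\[ E(p;i^-,i)=E(p;i,i^+)=E(u;i,i+k\tau), \]
and this profile is idempotent.
\end{definition}

The group $G$ carries anchors for $p$ to anchors for the translates of $p$.

\begin{lemma}\label{anchors}
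There is a $G$-equivariant rule that assigns to each $p$ a set of anchors, at distinct positions, with the following properties.
\begin{enumerate}
\item[(1)] The radius inspected by the rule is bounded by a number computable from $\ppp$ and $d$. Every interval of some computable length contains an anchor.
\item[(2)] For consecutive anchors $(i,u)$ and $(j,u')$, either $u=u'$ and $p$ agrees with $u$ on $W_i\cup\dots\cup W_j$, or both anchors have reach less than $(j-i)/2$.
\item[(3)] For $p=0$ the anchors are all the pairs $(i,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Colour each pair $i<j$ by $E(p;i,j)$ and the $\langle t\rangle$-orbit of $(i,p|W_i)$. By Ramsey's theorem we can compute $D_0$ such that every interval of length $D_0$ contains a monochromatic triple $i^-<i<i^+$. Its profile is idempotent, and $p|W_i$ is the translate of $p|W_{i^-}$ by $t^k$, where $k\tau=i-i^-$. Repeating the windows of $p$ from $i^-$ to $i$ periodically gives a configuration $u$, and $(i,u)$ is an anchor of reach $D_0$. Call it a \emph{Ramsey anchor}. It is invariant under every element of $F$ that fixes $p$ on these windows.

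Choose $\omega\ge1$ so that all $\omega$-th powers in the monoid are idempotent, and put
\[ D=10D_0,\quad K=(7D\mu)!,\quad D_1=\omega K\tau,\quad \Lambda=7D+2K\tau+4D_1+d . \]
Call $i$ \emph{periodic} if $p$ agrees with a $t^K$-invariant configuration $u_i$ on the columns within distance $4D_1+d$ of $i$. This $u_i$ is unique, and $(i,u_i)$ is an anchor of reach $D_1$.

The \emph{view} of $i$ is the $G$-orbit of the pair consisting of $i$ and the restriction of $p$ to the columns within distance $\Lambda$ of $i$. Call $i$ \emph{rigid} if no other position within distance $D$ has the same view.

We show that if neither $i$ nor $i+2D+1$ is rigid, then $i$ is periodic. Let $\gamma$ and $\gamma'$ be the group elements witnessing the two coincidences of views. If both are reflections, their centres are distinct and at most $3D+1$ apart. So one of $\gamma,\gamma',\gamma'\gamma$ is a nonzero translation $\delta$ of length at most $7D$. It satisfies $\delta p=p$ on the columns within distance $\Lambda-7D$ of $i$. Now $\delta^\mu=t^a$ with $0<|a|\le7D\mu$, so $t^K$ is a power of $\delta$. Hence $t^Kp=p$ on the columns within distance $\Lambda-7D-K\tau$ of $i$, and $i$ is periodic.

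Go through the finitely many views in a fixed order. At each step, select all rigid positions with the current view that are more than $4D_1$ from every periodic position and more than $D$ from every position selected earlier. Selected positions are more than $D$ apart. By the preceding paragraph, every position is within $3D+4D_1+1$ of a periodic or selected position.

For one representative of each view, choose a Ramsey anchor within distance $D_0$, and transport this choice by $G$. This is well defined, because the stabilizer of the representative lies in $F$ and therefore fixes the anchor. Our anchors are these Ramsey anchors at the selected positions, together with $(i,u_i)$ for all periodic $i$. Properties (1) and (3) are clear.

For (2), two periodic positions at distance at most $3D_1$ have the same $u_i$, and $p$ agrees with it between them. Two of our Ramsey anchors are at least $8D_0$ apart. In the remaining cases the anchors are more than $3D_1$ apart, and $D_0\le D_1$. \qed
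\end{proof}

\begin{lemma}\label{radius}
From $\ppp$ one can compute $r$ such that, for every solution $f$ of $\ppp$, there is a solution $f'$ of radius $r$ with $f'(0)=f(0)$.
\end{lemma}

\begin{proof}
Write $f_i(u)$ for the state at $i$ of $(u,f(u))$. Given $p$, place anchors by Lemma~\ref{anchors}. A \emph{gap} consists of two consecutive anchors $(i,u)$ and $(j,u')$, taken as an unordered pair, and the restriction of $p$ to $W_i\cup\dots\cup W_j$. Let $J$ be the stabilizer of the gap in $G$.

We show that there is a $J$-invariant run over $p$ on $[i,j]$ with end states $f_i(u)$ and $f_j(u')$. In the first case of Lemma~\ref{anchors}(2), take the run given by $f(u)$.

In the second case, let $p'$ have the windows of $u$ at positions $\le i$, those of $p$ on $[i,j]$, and those of $u'$ at positions $\ge j$. It is $J$-invariant, and so is the run $\alpha$ given by $(p',f(p'))$.

Put $H=J\cap F$, and let $k,i^+$ be as in the definition of the anchor $(i,u)$. Put $e=E_H(p;i,i^+)$. Since $f$ is a block map, for large $n$ the state $\alpha_{i-nk\tau}$ equals $f_{i-nk\tau}(u)$. This state has the same orbit as $f_i(u)$. The part of $\alpha$ on $[i-nk\tau,i^+]$ therefore shows that the orbits of $f_i(u)$ and $\alpha_{i^+}$ are related by $e^ne=e$. So there is an $H$-invariant run $\beta$ over $p$ on $[i,i^+]$ from $f_i(u)$ to $\alpha_{i^+}$. Replace $\alpha$ by $\beta$ on that interval, which lies to the left of the midpoint of $[i,j]$.

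If $J=H$, make the analogous replacement on $[j^-,j]$. Otherwise $H$ has index two in $J$, and any $\gamma\in J\setminus H$ exchanges the two anchors. Then use $\gamma\beta$ at the right end. This run does not depend on the choice of $\gamma$, and it ends in $f_j(u')$. In both cases the resulting run on $[i,j]$ is $J$-invariant.

Choose such a run for one gap in each $G$-orbit, and transport it by $G$. This is well defined by $J$-invariance. Runs of adjacent gaps share their end state, so they join to a run over $p$ on $\Z$. Let $f'(p)$ be its $A$-component.

By Lemma~\ref{anchors}(1), $f'$ is a block map whose radius has a computable bound independent of $f$. By Lemma~\ref{anchors}(3), $f'(0)=f(0)$. \qed
\end{proof}

From Lemmas \ref{witness} and \ref{radius} we obtain the algorithms.

\begin{theorem}\label{upper}
If $G$ is virtually cyclic, then unifiability and admissibility with coefficients are decidable in $L(G)$.
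\end{theorem}

\begin{proof}
If $G$ is finite, there are finitely many valuations and block maps, and Lemma~\ref{witness} gives a finite search.

Let $G$ be infinite. List all block maps of the radius given by Lemma~\ref{radius}. Test which of them are solutions, by checking $\ppp$ at $1$ on all patterns of a sufficiently large ball. This decides unifiability, and it yields all constants $c$ that occur as $f(0)$ for a solution $f$.

Form the finite directed graph on $Q$ whose edges come from runs on intervals $[i,i+1]$. Its paths lift to runs. By Lemma~\ref{witness}, the rule is not admissible if and only if, for one of the constants $c$, some path has the following two properties. It starts and ends at states constantly equal to $(0,c)$, and it visits a state that refutes $\psi$ in its central column. This is decidable. \qed
\end{proof}

\noindent\emph{Proof of the Main Theorem.} Theorem~\ref{upper} shows that (iii) implies (i) and (ii). If (iii) fails, then $G$ has a fan by Lemma~\ref{fans}(4), and Theorem~\ref{lower} refutes both (i) and (ii). \qed

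\section{Applications: integer time, bases, cellular automata}

\textbf{(i) Integer time.} Fix $m\ge1$, and let $\nn$ be the step from $i$ to $i+1$ on $\Z$. As in \cite{ry14}, $\alpha\,\mathbf S\,\beta$ holds at $i$ if $\beta$ holds at some $j\in[i,i+m]$ and $\alpha$ holds on $[i,j)$. Let $\mathbf U$ be its mirror image.

\begin{corollary}
For each $m\ge1$, the logic of $\Z$ with $\nn$ and these bounded operations $\mathbf S,\mathbf U$ is decidable with respect to admissible rules with coefficients.
\end{corollary}

\begin{proof}
All three operations are definable in $L(\Z)$. By Theorem~\ref{upper}, it suffices to define the backward step from them.

Let $w=w_1\dots w_{2m}$ be the values of a formula $\alpha$ at $i,\dots,i+2m-1$. The words $0w$ and $1w$ cannot both start in $[i,i+m-1]$. Otherwise $w$ would have periods $k,k'\le m$ with $w_k\ne w_{k'}$, whereas $w_k=w_{k+k'}=w_{k'}$.

Using $\nn$ alone, we can recognize $w$ and a bit $a$ such that $aw$ does not start in that interval. Let $\chi$ say that $aw$ starts at the current point. Then $\nn^{m-1}(\top\,\mathbf U\,\chi)$ holds at $i$ exactly when $\alpha$ has the value $a$ at $i-1$. A finite disjunction over the cases defines the backward step. \qed
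\end{proof}

\noindent\textbf{(ii) Bases of admissible rules.} A formula belongs to $L(G)$ exactly when it becomes a tautology after the operations $\nn_s$ are pushed down to the letters and words equal in $G$ are identified. So $L(G)$ is recursively enumerable when $G$ is finitely presented. A recursively enumerable basis would then allow us to enumerate all admissible rules. Theorem~\ref{lower} gives:

\begin{corollary}
Let $G$ be finitely presented and not virtually cyclic. Then unifiability with coefficients in $L(G)$ is $\Sigma^0_1$-complete, and the admissible rules with coefficients have no recursively enumerable basis.
\end{corollary}

\noindent\textbf{(iii) Cellular automata.} A cellular automaton is a block map $h:A^G\to A^G$. It is \emph{von Neumann regular} if $hh'h=h$ for some cellular automaton $h'$.

\begin{corollary}
Let $G$ be finitely presented. It is decidable whether a block map between full shifts over $G$ has a block map right inverse if and only if $G$ is virtually cyclic. If $G$ is not virtually cyclic, this is undecidable even for surjective maps, and von Neumann regularity of cellular automata is undecidable too.
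\end{corollary}

\begin{proof}
A right inverse of $h$ is a solution of the formula expressing $h(x)=p$. So Theorem~\ref{upper} covers the virtually cyclic case.

Otherwise consider $\ppp_M$. Every $p$ extends to a valuation making $\ppp_M$ true everywhere: put $z=0$ and $y=*$, and put $x=1$ exactly on the $\to$-paths from roots with $q=1$. Let $\xi$ stand for the values of all the variables, and let $b$ be one more bit. The block map
\[ h(p,\xi,b)=(p,\;b\vee\neg\ppp_M(p,\xi)) \]
is therefore surjective. A solution $f$ gives the right inverse $(p,b)\mapsto(p,f(p),b)$. Conversely, a right inverse restricted to $b=0$ gives a solution. So $h$ has a right inverse if and only if $M$ halts.

Pad the output of $h$ with a constant $\xi$-component. The resulting cellular automaton is von Neumann regular if and only if the surjection $h$ has a right inverse. \qed
\end{proof}

\section{Open problems}

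Finite presentability was used in the Main Theorem only to find a fan in a one-ended group. Lemma~\ref{fans} also covers many groups that are not finitely presented, such as the Grigorchuk group. We do not know whether the Main Theorem holds for all finitely generated groups. The lamplighter group is a natural next case.

The radius in Lemma~\ref{radius} is very large, and it would be good to find the exact complexity of admissibility with coefficients over $\Z$. Our methods concern reversible discrete time, so they leave aside rules with coefficients over one-directional time and over continuous time. It is also open whether a fixed number of coefficients suffices in Theorem~\ref{lower}.

\end{document}
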